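# Emitter Recovery via Latent Domain Plug-and-Play Denoising: A Sharp Threshold at Half Spectral Occupancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent domain plug-and-play (PnP) denoising completes a radio map by splitting it into components and denoising the spatial factor of each. A component is meant to represent an emitter, but the existing recovery guarantee concerns only their sum. This work asks when the components really are the emitters, if their number is overestimated. For linear denoisers, we give a necessary and sufficient condition for the true factorization to be optimal, in closed form for two emitters. For random spectra there is a sharp threshold. If each of $R$ emitters occupies less than half of the band, $O(R\log R)$ frequency bins suffice for exact recovery, however many components are allowed. Above one half, a single spare component destroys recovery of flat spectra. The required spatial conditions hold under densely sampled log-normal shadowing, and recovery is stable under noise.

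**Index Terms:** Radio map estimation, plug-and-play denoising, nonnegative matrix factorization, identifiability, overparameterization.

## I. Introduction

Radio map estimation (RME) infers received power over space and frequency from scattered sensors. A standard model writes the map as a sum over emitters, each contributing the product of a spatial loss field (SLF) and a power spectrum [2], [3]. These factors matter in their own right, since they show who interferes where and in which band.

Xu, Cheng, Chen, Pu and Fu [1] proposed latent domain PnP denoising (LaPnP). It fits nonnegative components, applies an image denoiser to their spatial factors, and puts a ridge penalty on their spectra. For linear denoisers, they bound the error of the completed map. They also observe that this error changes little when the number of emitters is overestimated.

Nonetheless, an accurate map does not imply accurate components. Spare components could stay idle or duplicate an emitter. They could also form *phantom emitters* from pieces of several real ones. We determine when this happens.

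**Contributions.**

- **An Exact Criterion:** The true factorization is optimal for every overestimate if and only if a certain certificate exists. For two emitters, this reduces to comparing their shared and private spectral energy.
- **A Sharp Threshold:** For random spectra, occupancy below $1/2$ gives recovery from nearly the minimum number of bins, for every bounded amplitude law. For flat spectra, $1/2$ cannot be improved. With many emitters, no $\ell_p$ penalty with $p<\infty$ improves it either.
- **Noise and Shadowing:** We prove a noise bound that is independent of the number of components. We also verify the spatial hypotheses under log-normal shadowing for a class of local denoisers.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The entrywise positive part is $[\cdot]_+$, and $e_r$ is a coordinate vector. The restriction $x|_{\mathcal S}$ equals $x$ on $\mathcal S$ and zero elsewhere. The letters $\kappa$ and $C$ denote small and large positive constants that may change between lines.

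## II. Problem Statement and Challenges Ahead

### A. Problem Statement

Consider an $M\times N$ grid, $K$ frequency bins and a nonempty sensor set $\Omega$. There are $R\ge2$ emitters, with vectorized SLFs $s_r^\natural$ and unit-norm spectra $a_r\ge0$. Write $A=[a_1,\dots,a_R]$. The measurements are

$$Y=X+V,\qquad X=\sum_{r=1}^R a_r\,s_r^\natural(\Omega)^\top,$$

where $V$ is noise.

**Assumption 1.** The denoiser is a fixed symmetric, nonnegative, irreducible, positive definite matrix $W$ with $W\mathbf 1=\mathbf 1$.

These are the linear denoisers of [1] that are invertible and preserve constants. Put $L=W^{-1}-I$ and $\langle s,s'\rangle_L=s^\top Ls'$. The seminorm $\|\cdot\|_L$ vanishes exactly on constants. With $\hat R\ge R$ components, the LaPnP criterion of [1] is

$$\min_{s_j,c_j\ge0}\ \Big\|Y-\sum_{j=1}^{\hat R}c_js_j(\Omega)^\top\Big\|_F^2+\sum_{j=1}^{\hat R}\Big(\frac\rho2\|s_j\|_L^2+\zeta\|c_j\|^2\Big).\tag{1}$$

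Let $\lambda=\sqrt{2\rho\zeta}$, and call $\omega_j=\|s_j\|_L\|c_j\|$ the *weight* of component $j$. The infimum of its penalty over rescalings is $\lambda\omega_j$. The noiseless, exact-fit form of (1) is therefore

$$(\mathrm P_{\hat R}):\qquad\min_{s_j,c_j\ge0}\ J=\sum_{j=1}^{\hat R}\|s_j\|_L\|c_j\|\quad\text{subject to}\quad\sum_jc_js_j(\Omega)^\top=X.$$

We study this problem first and return to (1) in Section IV-C.

For $x\in\mathbb R^\Omega$, let $Hx$ be its extension to the grid with the smallest $\|\cdot\|_L$. The map $H$ is linear, and $LHx$ vanishes outside $\Omega$. Define

$$\bar s_r=Hs_r^\natural(\Omega),\qquad w_r=\|\bar s_r\|_L,\qquad t_r=\bar s_r/w_r,\qquad G_{rq}=\langle t_r,t_q\rangle_L.$$

Thus $\bar s_r$ is the denoiser's interpolation of emitter $r$ observed alone. The matrix $G$ holds the SLF correlations as seen by the denoiser.

**Assumption 2.** Each $\bar s_r$ is nonconstant and entrywise positive, and $G$ is positive definite.

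Assumptions 1 and 2 are in force throughout, except in Section IV-D, which derives Assumption 2 from a shadowing model.

Put $T=[t_1,\dots,t_R]$, $|u|_G^2=u^\top Gu$ and $u(s)=G^{-1}T^\top Ls$. The vector $u(s)$ is a linear function of $s(\Omega)$ alone, and $u(t_r)=e_r$. Hence, for every $s$ and every feasible point of $(\mathrm P_{\hat R})$,

$$\|s\|_L^2=|u(s)|_G^2+\|s-Tu(s)\|_L^2,\qquad\sum_jc_ju(s_j)^\top=A\,\mathrm{diag}(w).\tag{2}$$

Call a feasible point *pure* if every component of positive weight has $c_j\in\mathbb R_+a_r$ and $s_j\in\mathbb R_+t_r+\mathbb R\mathbf 1$ for some $r$. By (2), the weights assigned to emitter $r$ then sum to $w_r$. So the pure points are the true factorization, up to duplication and spatially constant terms. They all have cost $J^\natural=\sum_rw_r$.

**Definition 1.** Problem $(\mathrm P_{\hat R})$ *recovers* the emitters if its minimizers are exactly the pure points. It *fails* if its infimum is below $J^\natural$.

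Failure for one value of $\hat R$ implies failure for all larger values.

### B. Existing Approaches

Emitter identifiability has been proved for low-rank SLFs [2] and for spectra with private bins [3]. Volume-based nonnegative factorization works under weaker scattering conditions [4]. These results use the correct number of components. The recent diffusion-based successor of LaPnP [5] has, like [1], a recovery guarantee for the map. Model order can also be selected through an additional column penalty [6].

Factorization with unlimited components is known to define a convex penalty [7], [8]. Fawzi and Parrilo [9] give the dual of the nonnegative nuclear norm, and our certificate adapts theirs.

The closest identifiability result is due to Dorrell, Latham and Whittington [10], building on [11]. They give a necessary and sufficient condition for a ridge-penalized nonnegative autoencoder to recover its sources. In that theorem, the nonnegative factor must be an affine function of the data. Without this restriction, they find a sparsity-driven transition in the coding of a single variable. To our knowledge, a sharp threshold for many sources with unrestricted components has not been published.

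### C. Challenges

When $\hat R>R$, the fitted spectra may leave the span of the true ones. Arguments based on an invertible change of basis then no longer apply.

The map error need not reveal the problem. If the sign constraints are inactive away from the sensors, an optimal component with $c_j\neq0$ has $s_j=Hs_j(\Omega)$. The completed map is then $XH^\top$, whichever factorization was chosen.

## III. Proposed Certificate

### A. An Exact Criterion

Let $d(u)$ be the Euclidean distance from $u\in\mathbb R^R$ to $\bigcup_r\mathbb R_+e_r$.

**Definition 2.** A *certificate* is a matrix $Z\in\mathbb R^{K\times R}$ with

$$A^\top Z=G,\qquad\|[Zu]_+\|^2\le u^\top Gu\quad\text{for all }u\in\mathbb R^R.\tag{3}$$

It is *strict* if equality requires $d(u)=0$. It has *margin* $\kappa$ if the gap is always at least $\kappa\,d(u)^2$.

The constraint $s_j\ge0$ does not appear in (3). The next lemma shows that enough spare components can bypass it. A bin is *used* if some $a_r$ is positive there.

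**Lemma 1.** Let $\pi:\mathbb R_+^K\to\mathbb R_+$ be positively homogeneous, and let $\beta_r>0$. Suppose that $A\,\mathrm{diag}(\beta)=\sum_{i=1}^mc_iu_i^\top$, with $c_i\ge0$ supported on used bins, and that

$$\sum_i\pi(c_i)|u_i|_G<\sum_r\beta_r\pi(a_r).$$

Then some feasible point with $R+m+1$ components has $\sum_j\|s_j\|_L\,\pi(c_j)<\sum_rw_r\pi(a_r)$.

**Theorem 1 (Exact Criterion).** A certificate exists if and only if $(\mathrm P_{\hat R})$ fails for no $\hat R\ge R$. If a strict certificate exists, every $(\mathrm P_{\hat R})$ recovers the emitters.

*Proofs:* See Appendix A.

A certificate forces $A$ to have rank $R$, so $K\ge R$ is necessary. Once the spectra are recovered, $A^\dagger X$ also determines the constant offsets of the SLFs.

### B. A Certificate for Random Spectra

**Assumption 3.** The spectra are the normalized columns of a $K\times R$ matrix $\Gamma$, independent of the SLFs. Its entries are independent copies of a bounded variable $\gamma\ge0$ with $\mathbb E\gamma^2=1$. The *occupancy* is $\theta=\Pr(\gamma>0)\in(0,1)$. The spectra are *flat* if $\gamma$ takes only one positive value.

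Condition (3) forces $[Ze_r]_+=a_r$. Column $r$ of $Z$ is therefore free only where emitter $r$ is silent. We fill these bins with the constant that makes the mean zero:

$$\xi=\gamma-\nu\,1_{\{\gamma=0\}},\qquad\nu=\frac{\mathbb E\gamma}{1-\theta}.\tag{4}$$

**Lemma 2.** Let $\theta<1/2$, and let $\xi_1,\dots,\xi_R$ be independent copies of $\xi$. There is $\kappa_0>0$, depending only on the law of $\gamma$, such that for all $u$,

$$\mathbb E\Big[\sum_ru_r\xi_r\Big]_+^2\le\|u\|^2-\kappa_0\,d(u)^2.$$

*Proof:* See Appendix C.

The proof explains the value $1/2$. Below it, the silent bins have room for a negative copy of the spectrum. This produces a symmetric variable, whose positive part carries exactly half of its energy.

## IV. Performance Analysis

### A. The Effect of One Spare Component

For $r\ne q$, define the excess spectral correlation and the private norm by

$$\Delta_{rq}=a_r^\top a_q-G_{rq},\qquad\alpha_{rq}=\big\|a_r|_{\{a_q=0\}}\big\|.$$

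**Theorem 2 (Pairs of Emitters).**

(a) If some $\Delta_{rq}<0$, then $(\mathrm P_R)$ fails. If some $\Delta_{rq}>\alpha_{rq}\alpha_{qr}$, then $(\mathrm P_{R+1})$ fails.

(b) For $R=2$, the true factorization is optimal for every $\hat R$ if and only if

$$0\le\Delta_{12}\le\alpha_{12}\alpha_{21}.\tag{5}$$

If both inequalities are strict, every $(\mathrm P_{\hat R})$ recovers the emitters.

(c) If each emitter has a bin used by no other, and all $\Delta_{rq}>0$, then $(\mathrm P_R)$ recovers the emitters.

*Proof:* See Appendix B.

By Cauchy–Schwarz,

$$a_r^\top a_q\le\sqrt{(1-\alpha_{rq}^2)(1-\alpha_{qr}^2)}\le1-\alpha_{rq}\alpha_{qr}.$$

One spare component therefore causes failure whenever $a_r^\top a_q>(1+G_{rq})/2$. For $G=I$, any two spectra must be at least $60^\circ$ apart. Part (c) has no such requirement, so the obstruction comes from the spare component.

### B. The Occupancy Threshold

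**Theorem 3 (Sharp Threshold).** Under Assumption 3, there are $\kappa,C>0$, depending only on the law of $\gamma$, with the following property. If $\|G-I\|\le\kappa$ and $K\ge CR\log R$, then the following hold with probability at least $1-e^{-\kappa K/R}$.

(a) If $\theta<1/2$, a certificate with margin $\kappa$ exists. Hence $(\mathrm P_{\hat R})$ recovers the emitters simultaneously for all $\hat R\ge R$.

(b) If $\theta>1/2$ and the spectra are flat, $(\mathrm P_{\hat R})$ fails for all $\hat R>R$.

*Proof:* See Appendix C.

Part (a) places no condition on the emitter strengths $w_r$. It also needs no private bins, which typically appear only when $K$ is exponential in $R$.

For fixed $R$, $K\to\infty$ and $G$ close to $I$, Theorem 2(c) gives recovery with $\hat R=R$ at every occupancy $\theta<1$. For flat spectra, one spare component thus lowers the admissible occupancy from $1$ to $1/2$. Further spare components do not lower it again.

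The next result shows that changing the ridge penalty does not remove the barrier.

**Proposition 1 (Other Penalties).** Replace $\|c_j\|$ in $(\mathrm P_{\hat R})$ by a positively homogeneous $\pi(c_j)\ge0$. Assume $\pi(\mathbf 1|_{\mathcal S})=\varphi(|\mathcal S|/K)$ for a strictly increasing $\varphi$. Let $\|G\|\le2$, and let each spectrum be flat on at least $\theta K$ bins, where $\theta>1/2$. If

$$R>\frac{2\varphi(1)^2}{(\varphi(\theta)-\varphi(1-\theta))^2},$$

then the true factorization is not optimal for $\hat R\ge2R+2$.

*Proof:* See Appendix A.

This covers every $\ell_p$ penalty with $0<p<\infty$. Above half occupancy, it is cheaper to describe each emitter by the bins in which it is silent.

### C. Stability under Noise

The suitably scaled true factorization has objective value $\|V\|_F^2+\lambda J^\natural$ in (1).

**Theorem 4 (Stability).** Suppose that a certificate with positive margin exists and that $\varepsilon^2:=\lambda+\|V\|_F^2/\lambda\le1$. Take any feasible point of (1) with objective at most $\|V\|_F^2+\lambda J^\natural$. Its components of positive weight can be assigned to emitters $r(j)$ so that

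$$\sum_j\omega_j\bigg(\Big\|\frac{c_j}{\|c_j\|}-a_{r(j)}\Big\|^2+\Big\|\frac{s_j}{\|s_j\|_L}-t_{r(j)}\Big\|_L^2\bigg)\le C\varepsilon^2,$$

$$\Big|\sum_{j:\,r(j)=r}\omega_j-w_r\Big|\le C\varepsilon\quad\text{for every }r.$$

The constant $C$ is independent of $\hat R$, $\rho$, $\zeta$ and $V$.

*Proof:* See Appendix D.

With $\lambda=\|V\|_F$, the components at any fixed distance from all emitters have total weight $O(\|V\|_F)$.

### D. Log-Normal Shadowing

Place an $N\times N$ grid on the unit square, with sensors on a square sublattice of fixed stride. Let $s_r^\natural(x)=f_r(x)e^{g_r(x)}$. The $g_r$ are independent centered Gaussian fields with covariance $\sigma_s^2e^{-\|x-y\|/d_c}$, where $\sigma_s,d_c>0$, as in the simulations of [1]. The path gains $f_r$ are positive and Lipschitz, as for antennas at positive height.

**Theorem 5 (Shadowing).** Let the deterministic denoisers $W=W_N$ satisfy Assumption 1 and have a bounded window radius. Suppose that their smallest eigenvalues and their weights between adjacent cells are bounded away from zero. For fixed $R$ and $N\to\infty$, Assumption 2 holds with probability tending to one. Moreover,

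$$\|G-I\|=O_P\big(\sqrt{\log N}/N\big),\qquad\max_r\|\bar s_r-s_r^\natural\|_{\max}\to0\ \text{ almost surely}.$$

*Proof:* See Appendix E.

Theorem 3 therefore applies on fine grids. Its threshold is the same for all these denoisers, sampling strides and shadowing parameters.

## V. Worked Examples

The following examples have $R=2$ and $G=I$, and follow directly from Theorem 2.

**Flat spectra.** Suppose that the emitters share $n_0\ge1$ bins and have $n_1,n_2\ge1$ private bins. Two components always recover them. Three or more recover them if $n_0^2<n_1n_2$ and fail if $n_0^2>n_1n_2$.

**A visible phantom.** Take flat bands of equal width with overlap fraction $\mu$, and let $w_1=w_2=1$. Give each emitter only its private bins, and give the shared bins to a phantom with SLF $\bar s_1+\bar s_2$. This costs $2\sqrt{1-\mu}+\sqrt{2\mu}$, which is below $J^\natural=2$ when $\mu>8/9$. The perturbation in Appendix B already beats the truth when $\mu>1/2$.

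**Unequal amplitudes.** Under Assumption 3, as $K\to\infty$, condition (5) becomes $(\mathbb E\gamma)^2\le1-\theta$. For amplitudes uniform on an interval starting at zero, the two-emitter threshold is $\theta=4/7$.

## VI. Conclusion

This paper determined when the true emitters are optimal for LaPnP with a linear denoiser and an overestimated model order. For random spectra, half occupancy is the sharp amplitude-independent threshold for recovery.

The results concern the optimization criterion and do not show that ADMM reaches a global minimizer. We do not know whether the factor $\log R$ is needed. Adaptive and log-domain denoisers are also not covered. The latter lack the sign and offset symmetries used in Lemma 1, so they may behave differently.

## Appendix A: Proofs of Lemma 1, Theorem 1 and Proposition 1

### A. Proof of Lemma 1

Choose $\tau>0$ with $Tu_i+\tau\mathbf 1\ge0$ for all $i$. Use the components $(s,c)$ given by

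$$(\bar s_r-\epsilon\beta_rt_r-\delta\mathbf 1,\ a_r),\qquad(\epsilon Tu_i+\epsilon\tau\mathbf 1,\ c_i),\qquad\Big(\mathbf 1,\ \delta\sum_ra_r-\epsilon\tau\sum_ic_i\Big).$$

They are nonnegative if first $\delta>0$ and then $\epsilon>0$ are chosen small. Their outer products sum to $\sum_ra_r\bar s_r^\top$. Their cost is

$$\sum_r(w_r-\epsilon\beta_r)\pi(a_r)+\epsilon\sum_i\pi(c_i)|u_i|_G<\sum_rw_r\pi(a_r).\qquad∎$$

### B. Proof of Theorem 1

Let $Z$ be a certificate. Since $a_r^\top Ze_r=1$ and $\|[Ze_r]_+\|\le1$, we have $[Ze_r]_+=a_r$. For a feasible point, write $u_j=u(s_j)$. By (2) and (3),

$$J^\natural=\sum_jc_j^\top Zu_j\le\sum_j\|c_j\|\,\|[Zu_j]_+\|\le\sum_j\|c_j\|\,|u_j|_G\le J.$$

So the pure points are optimal.

Suppose that $Z$ is strict and $J=J^\natural$, and take a component of positive weight. Equality in the last step gives $s_j\in Tu_j+\mathbb R\mathbf 1$. Equality in the middle step gives $u_j\in\mathbb R_+e_r$ for some $r$. Equality in the first step gives $c_j\in\mathbb R_+a_r$. The point is therefore pure.

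Conversely, suppose that no $(\mathrm P_{\hat R})$ fails. Discard the unused bins, on which we set $Z=0$. Define

$$\mathcal N(B)=\inf\Big\{\sum_i\|c_i\|\,|u_i|_G:\ B=\sum_ic_iu_i^\top,\ c_i\ge0\Big\}.$$

This function is finite, convex and positively homogeneous. Clearly $\mathcal N(A)\le R$, and Lemma 1 with $\beta=\mathbf 1$ excludes strict inequality. A subgradient $Z$ at $A$ thus satisfies

$$\langle Z,A\rangle=R,\qquad c^\top Zu\le\|c\|\,|u|_G\quad\text{for all }c\ge0\text{ and all }u.$$

Maximizing over unit $c$ gives the inequality in (3). The $R$ terms $a_r^\top Ze_r$ are at most one and sum to $R$, so each equals one. Hence $u\mapsto|u|_G-a_r^\top Zu$ is minimized at $e_r$. Its gradient there is $Ge_r-Z^\top a_r$, which proves $A^\top Z=G$. ∎

### C. Proof of Proposition 1

Let $b_r$ be the indicator vector of the support of $a_r$, and let $b$ be that of the used bins. Then

$$[b_1,\dots,b_R]=b\mathbf 1^\top+\sum_r(b-b_r)(-e_r)^\top.$$

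In the sense of Lemma 1, this decomposition costs at most

$$\varphi(1)\sqrt{2R}+R\varphi(1-\theta)<R\varphi(\theta)\le\sum_r\pi(b_r).$$

Apply that lemma with $\beta_r=\|b_r\|$ and $m=R+1$. ∎

## Appendix B: Proof of Theorem 2

Label the pair $1,2$, and write $g=G_{12}$, $\Delta=\Delta_{12}$, $\alpha=\alpha_{12}$ and $\beta=\alpha_{21}$. Let $\mathcal S$ be the set of bins used by both emitters.

**(a)** Leave all other emitters unchanged. The components $(\bar s_1-\epsilon t_2,\ a_1)$ and $(\bar s_2,\ a_2+\epsilon a_1/w_2)$ are feasible for small $\epsilon>0$. They change the cost by $\epsilon\Delta+O(\epsilon^2)$. This proves the first claim.

For the second claim, put $v=t_2-gt_1$, so that $\langle v,t_1\rangle_L=0$ and $\|v\|_L^2=1-g^2$. For $y$ supported on $\mathcal S$, replace the two emitters by the three components

$$\Big(\frac{w_1}2(t_1\pm\epsilon v),\ a_1\pm\epsilon y+\epsilon^2gy\Big),\qquad\Big(\bar s_2,\ a_2-\epsilon^2\frac{w_1}{w_2}y\Big).$$

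They are nonnegative for small $\epsilon$. The first two sum to $a_1\bar s_1^\top+\epsilon^2w_1yt_2^\top$, so the fit is exact. With $x=a_1^\top y$, the cost changes by $\frac12w_1\epsilon^2\eta+o(\epsilon^2)$, where

$$\eta=(1-g^2)+2gx+(\|y\|^2-x^2)-2a_2^\top y=\|y-a_2\|^2-(x-g)^2.$$

Choose $y=(a_2+\tau a_1)|_{\mathcal S}$. Then

$$\|y-a_2\|^2=\beta^2+\tau^2(1-\alpha^2),\qquad x-g=\Delta+\tau(1-\alpha^2).$$

The inequality $(x-g)^2\ge2\tau(x-g)-\tau^2$ gives

$$\eta\le\beta^2+\tau^2\alpha^2-2\tau\Delta.$$

If $\Delta>\alpha\beta$, this is negative for some $\tau>0$.

**(b)** Necessity follows from (a). If $\Delta=0$, then $Z=A$ is a certificate. Otherwise put $k=\Delta/(\alpha\beta)\in(0,1]$ and

$$Ze_1=a_1-\frac\Delta{\beta^2}\,a_2|_{\{a_1=0\}},\qquad Ze_2=a_2-\frac\Delta{\alpha^2}\,a_1|_{\{a_2=0\}}.$$

Then $A^\top Z=G$. Set $x=\alpha u_1$ and $y=\beta u_2$. Bounding $[Zu]_+^2$ by $(Au)^2$ on $\mathcal S$ gives

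$$u^\top Gu-\|[Zu]_+\|^2\ \ge\ \eta':=x^2+y^2-2kxy-[x-ky]_+^2-[y-kx]_+^2.$$

If $y\le kx$, then $\eta'=(1-k^2)y^2+[ky-x]_+^2$. The case $x\le ky$ is symmetric. In the remaining case, $k<1$ and $x,y>0$, and

$$\eta'=k\{x(y-kx)+y(x-ky)\}>0.$$

Thus $\eta'\ge0$. For $k<1$, it vanishes only on the nonnegative axes. Theorem 1 gives both claims.

**(c)** The private bins give $A$ rank $R$. With $\hat R=R$, equation (2) then forces $c_j=Ab_j$, where $\sum_jb_ju_j^\top=\mathrm{diag}(w)$. The private bins also give $b_j\ge0$.

The matrix $A^\top A-G$ has zero diagonal and positive off-diagonal entries. Hence $|b_j|_G\le\|c_j\|$, with equality only if $b_j$ lies on an axis. Therefore

$$J^\natural=\sum_jb_j^\top Gu_j\le\sum_j|b_j|_G|u_j|_G\le J.$$

Equality forces $b_j,u_j\in\mathbb R_+e_r$ for a common $r$, and $s_j\in Tu_j+\mathbb R\mathbf 1$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 3

Constants here depend only on the law of $\gamma$, unless stated otherwise.

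### A. Proof of Lemma 2

Take $\|u\|=1$. Define $\tilde\xi=\gamma$ when $\gamma>0$. When $\gamma=0$, let $\tilde\xi$ be, with probability $\theta/(1-\theta)$, the negative of an independent draw from the law of $\gamma$ given $\gamma>0$. Otherwise let it be zero.

Then $\tilde\xi$ is symmetric, $\mathbb E\tilde\xi^2=2$, and $\mathbb E[\tilde\xi\mid\gamma]=\xi$. For independent copies, symmetry gives

$$\mathbb E\Big[\sum_ru_r\tilde\xi_r\Big]_+^2=1.$$

Replace the $\tilde\xi_r$ by the $\xi_r$ one at a time. At step $r$, let $U$ be the sum of the other terms. It is centered, its variance is at least $1-u_r^2$, and $\mathbb EU^4\le C(\mathbb EU^2)^2$. Hölder's inequality gives $\mathbb E[U]_+=\frac12\mathbb E|U|\ge\kappa(\mathbb EU^2)^{1/2}$. The Paley–Zygmund inequality then gives

$$\Pr\big(U\ge\kappa\sqrt{1-u_r^2}\big)\ge\kappa.$$

Thus the convex function $F(x)=\mathbb E[x+U]_+^2$ has $F''(x)=2\Pr(U>-x)\ge\kappa$ for almost every $x>-\kappa\sqrt{1-u_r^2}$.

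Since $\mathbb E[\tilde\xi_r\mid\xi_r]=\xi_r$, step $r$ lowers the expectation by

$$\mathbb E\big[F(u_r\tilde\xi_r)-F(u_r\xi_r)-F'(u_r\xi_r)\,u_r(\tilde\xi_r-\xi_r)\big].$$

The integrand is nonnegative. Keep only the event $\{\tilde\xi_r=0,\ \xi_r=-\nu\}$, which has probability $1-2\theta$. If $I_r$ is the interval between $0$ and $-\nu u_r$, the decrease is at least

$$(1-2\theta)\int_{I_r}|x|F''(x)\,dx\ \ge\ \kappa\big(\min\{u_r^2,1-u_r^2\}+[-u_r]_+^2\big).$$

Now sum the expression in parentheses over $r$. If some $u_r>1/\sqrt2$, the sum is at least $1-u_r^2\ge d(u)^2$. Otherwise it is at least $1/2\ge d(u)^2/2$. ∎

### B. Concentration Tools

We use two standard facts.

**Fact 1.** Let $(x_k,y_k)$, $k\le n$, be i.i.d. pairs of vectors of dimension at most $R+1$, whose unit marginals have bounded subgaussian norm. Fix $\epsilon>0$ and a 1-Lipschitz function $\chi$ with $\chi(0)=0$. If $n\ge C_\epsilon R$, then with probability at least $1-e^{-\kappa_\epsilon n}$,

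$$\Big\|\frac1n\sum_kx_ky_k^\top-\mathbb Exy^\top\Big\|\le\epsilon,\qquad\sup_{\|u\|=1}\Big|\frac1n\sum_k\chi(u^\top x_k)^2-\mathbb E\chi(u^\top x)^2\Big|\le\epsilon.$$

Both bounds follow from Bernstein's inequality and a net of the sphere [13, Chs. 2 and 4]. For the second, the first bound with $y=x$ makes both averages $C$-Lipschitz in $u$, so a net of mesh $\epsilon/C$ suffices.

**Fact 2** ([14, Thm. 6.7], applied to $\pm f$). Let $f$ be a function of independent variables. Let $\delta_q(x)$ be the largest absolute change of $f(x)$ when only coordinate $q$ is altered. If $\sum_q\delta_q(x)^2\le v$ for every $x$, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/(2v)}$.

### C. One Correction Step

Assume $\theta<1/2$. With finitely many bins, (4) must be corrected to satisfy the equality in (3). We use a cyclic variant of Gross's golfing scheme [12].

For a row $(\gamma_1,\dots,\gamma_R)$ of $\Gamma$, put $\phi_0=1$ and $\phi_q=(\gamma_q-\mathbb E\gamma)/\varsigma$, where $\varsigma^2=\mathrm{Var}\,\gamma$. Let $\Phi\in\mathbb R^{K\times(R+1)}$ collect these rows.

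For a matrix with rows $0,\dots,R$ and columns $1,\dots,R$, let $\mathcal P$ set the entries $(r,r)$ to zero. Note that $\|\mathcal PE\|\le2\|E\|$. Call $Q\in\mathbb R^{K\times R}$ *admissible* if it vanishes wherever $\Gamma$ is positive.

**Lemma 3.** Fix $E=\mathcal PE$ and a batch of $n\ge CR$ rows. There is an admissible $Q$, supported on the batch and depending only on $E$ and the batch, such that with probability at least $1-e^{-\kappa n}$,

$$\|Q\|_{\max}\le\frac{C\|E\|}n,\qquad\|Q\|\le\frac{C\|E\|}{\sqrt n},\qquad\|E-\mathcal P(\Phi^\top Q)\|\le\frac{\|E\|}2.$$

*Proof.* By scaling, take $\|E\|=1$. Let $h(y)=\Lambda\sin(y/\Lambda)$, where $\Lambda\ge1$ is chosen below. For each row, define

$$y_r=\sum_{q\ge1}E_{qr}\phi_q,\qquad\psi_r=\frac{1_{\{\gamma_r=0\}}}{1-\theta}\big(h(y_r)-\mathbb Eh(y_r)+E_{0r}\big).$$

The corresponding row of $Q$ is $\psi^\top/n$. We have $|\psi_r|\le6\Lambda$, which gives the first bound.

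Since $y_r$ is independent of $\gamma_r$, we have $\mathbb E\psi_r=E_{0r}$. For $q\notin\{0,r\}$, expand $h$ about $y_r-E_{qr}\phi_q$ and use $|h''|\le1/\Lambda$. This gives

$$\mathbb E\phi_q\psi_r=\mathbb E\phi_qh(y_r)=E_{qr}\,\mathbb Eh'(y_r)+O(E_{qr}^2/\Lambda).$$

Also $|1-\mathbb Eh'(y_r)|\le1/(2\Lambda^2)$, because $\mathbb Ey_r^2\le1$. The matrix $(E_{qr}^2)$ has row and column sums at most one, so its spectral norm is at most one. Consequently,

$$\|\mathcal P\,\mathbb E\phi\psi^\top-E\|\le C/\Lambda.$$

Fix $\Lambda$ so that this is at most $1/4$.

For a unit vector $u$, put $v_r=u_r1_{\{\gamma_r=0\}}h'(y_r)$, so that $\|v\|\le1$. Altering $\gamma_q$ changes $u^\top\psi$ by at most

$$C\Big(|u_q|+|(Ev)_q|+\sum_rE_{qr}^2|u_r|\Big).$$

The squares of these bounds sum to at most $C$. Since $|\mathbb Eu^\top\psi|\le1$, Fact 2 shows that $\psi$ has uniformly subgaussian marginals. Fact 1 for $(\psi,\psi)$ gives the second bound. Fact 1 for $(\phi,\psi)$, with accuracy $1/8$, gives the third. ∎

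### D. Proof of Theorem 3(a)

We will choose a small constant $\delta\le1/2$ and then a smaller constant $\epsilon$. The constants $C$ below depend on neither. Assume $\|G-I\|\le\epsilon$ and $K\ge C_\epsilon R\log R$.

Let $\Xi$ be obtained from $\Gamma$ entrywise by (4). Put $D=\mathrm{diag}(\|\Gamma e_r\|/\sqrt K)$ and $\tilde G=DGD$. Hoeffding's inequality gives $\|D-I\|\le\epsilon/\sqrt R$, except with probability $2Re^{-\kappa_\epsilon K/R}$.

*Step 1: the equality constraints.* We construct an admissible $Q$ such that $\tilde Z=\Xi+Q$ satisfies

$$\Gamma^\top\tilde Z=K\tilde G,\qquad\|Q\|_{\max}\le C\epsilon,\qquad\|Q\|\le C\epsilon\sqrt K.\tag{6}$$

For an $R\times R$ matrix $B$, form $B^\circ$ by prepending a zero row, applying $\mathcal P$ and dividing by $\varsigma$. The diagonal equations in (6) hold for every admissible $Q$. The off-diagonal equations follow from

$$\mathcal P(\Phi^\top\tilde Z)=K\tilde G^\circ.\tag{7}$$

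Split the rows into $m=\lceil\log_2R\rceil+1$ batches of sizes $n_i\in[K/(2m),2K/m]$. Write $\Phi_i$ and $\Xi_i$ for the corresponding blocks, and set

$$E_i=n_iG^\circ-\mathcal P(\Phi_i^\top\Xi_i).$$

The second term has mean zero, so Fact 1 gives $\|E_i\|\le C\epsilon K/m$.

Apply Lemma 3 to $E_i$ using batch $i+1$. Apply it to the resulting residual using batch $i+2$, and continue cyclically through the other $m-1$ batches. Each residual is independent of the next batch in its own chain, so the lemma applies conditionally. Different chains need not be independent, since we only take a union bound.

Each batch receives one correction from each stage, and the residual bounds halve at each stage. The total correction on a batch thus has entries at most $C\epsilon$ and spectral norm at most $C\epsilon\sqrt{K/m}$. Stacking the batches gives both norm bounds in (6).

The remaining error $E^*$ in (7) is the sum of the final residuals and $K(\tilde G-G)^\circ$. Hence

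$$\|E^*\|\le C\epsilon K2^{-(m-1)}+C\epsilon K/\sqrt R\le C\epsilon K/\sqrt R.$$

We remove it column by column. Obtain $\Phi_{(r)}$ from $\Phi$ by deleting column $r$ and zeroing the rows with $\Gamma_{kr}>0$. Fact 1 gives $\Phi_{(r)}^\top\Phi_{(r)}\succeq(K/4)I$. Let $E_r^*$ be column $r$ of $E^*$ without its entry $r$. Add

$$\Phi_{(r)}\big(\Phi_{(r)}^\top\Phi_{(r)}\big)^{-1}E_r^*$$

to column $r$ of $Q$.

This vector has norm at most $C\epsilon\sqrt{K/R}$, so the added matrix has Frobenius norm at most $C\epsilon\sqrt K$. Its entries are at most $C\epsilon$, because the rows of $\Phi$ have norm at most $C\sqrt R$. This proves (6).

*Step 2: directions away from the nonnegative axes.* Define

$$\mathrm{gap}(v)=v^\top\tilde Gv-\|[\tilde Zv]_+\|^2/K.$$

For unit $v$, Lemma 2, Fact 1 and (6) give $\mathrm{gap}(v)\ge\kappa_0d(v)^2-C\epsilon$. If $d(v)\ge\delta$, this is at least $\kappa_0d(v)^2/2$ once $\epsilon$ is small.

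*Step 3: directions near a nonnegative axis.* Any other unit vector is a positive multiple of some $v=e_r+y$ with $y_r=0$ and $\|y\|\le2\delta$. Here $d(v)\le\|y\|$. Let $\mathcal S=\{k:\Gamma_{kr}>0\}$. By (6),

$$\frac1K\|(\tilde Zv)|_{\mathcal S}\|^2=\tilde G_{rr}+2e_r^\top\tilde Gy+\frac1K\|(\tilde Zy)|_{\mathcal S}\|^2.$$

Since $(\mathbb E\gamma)^2\le\theta$, we have $\mathbb E\xi^2=1+(\mathbb E\gamma)^2/(1-\theta)\le1/(1-\theta)$. Apply Fact 1 to the vectors $1_{\{\gamma_r>0\}}(\xi_q)_{q\ne r}$. Together with (6), it bounds the last term by

$$\Big(\frac\theta{1-\theta}+C\epsilon\Big)\|y\|^2.$$

Outside $\mathcal S$, we have $\tilde Z_{kr}\le-\nu/2$ for small $\epsilon$. If $y=0$, these rows contribute nothing. Otherwise, with $\chi(x)=[x-\nu/(4\delta)]_+$,

$$[(\tilde Zv)_k]_+\le\|y\|\,\chi\big((\tilde Zy)_k/\|y\|\big).$$

Because $\chi(x)^2\le C\delta^2x^4$, Fact 1 and (6) bound the contribution of these rows by $C(\delta^2+\epsilon)\|y\|^2$. Altogether,

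$$\mathrm{gap}(v)\ge\Big(\frac{1-2\theta}{1-\theta}-C\delta^2-C\epsilon\Big)\|y\|^2.$$

Choose $\delta$ and then $\epsilon$ so that this coefficient is positive and Step 2 applies. By homogeneity, $\mathrm{gap}(v)\ge\kappa\,d(v)^2$ for all $v$.

Since $A=\Gamma D^{-1}/\sqrt K$, the matrix $Z=\tilde ZD^{-1}/\sqrt K$ is a certificate with a constant margin.

We used $O(R^2)$ events. As $m\le R$, each fails with probability at most $Ce^{-\kappa K/R}$. The factor $R^2$ is absorbed because $K\ge C_\epsilon R\log R$. ∎

### E. Proof of Theorem 3(b)

Put $\epsilon=(2\theta-1)/4$ and assume $\|G-I\|\le\epsilon$. By Hoeffding's inequality, except with probability $CRe^{-\kappa K}$, all columns of $\Gamma$ are nonzero and

$$a_1^\top a_2\ge\theta-\epsilon,\qquad\alpha_{12}\alpha_{21}\le1-\theta+\epsilon.$$

Then $\Delta_{12}\ge\theta-2\epsilon>\alpha_{12}\alpha_{21}$, and Theorem 2(a) applies. ∎

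## Appendix D: Proof of Theorem 4

The argument follows the use of quadratic margins in super-resolution [15]. Put $X'=\sum_jc_js_j(\Omega)^\top$ and $e=\|Y-X'\|_F$. The matrix $\sum_jc_ju(s_j)^\top$ is a fixed linear function of $X'$, equal to $A\,\mathrm{diag}(w)$ at $X'=X$.

For components of positive weight, define

$$\hat c_j=c_j/\|c_j\|,\qquad\hat s_j=s_j/\|s_j\|_L,\qquad u_j=u(\hat s_j),\qquad\eta_j=1-\hat c_j^\top Zu_j\ge0.$$

Then

$$\sum_j\omega_j\eta_j=J-\sum_jc_j^\top Zu(s_j)\le J-J^\natural+C(e+\|V\|_F).$$

The hypothesis gives $e^2+\lambda J\le\|V\|_F^2+\lambda J^\natural$. Combining the two bounds with Young's inequality yields

$$\frac{e^2}2+\lambda\sum_j\omega_j\eta_j\le C(\|V\|_F^2+\lambda^2).$$

Since $2\|V\|_F\le\varepsilon^2$ and $\lambda\le\varepsilon^2$, it follows that

$$\sum_j\omega_j\eta_j\le C\varepsilon^2,\qquad\|X'-X\|_F\le C\varepsilon^2,\qquad J\le J^\natural+1.\tag{8}$$

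If $\eta_j\le1$, the margin and (2) give

$$\|\hat s_j-Tu_j\|_L^2+\kappa\,d(u_j)^2\le1-\|[Zu_j]_+\|^2\le2\eta_j.$$

So $\hat s_j$ is within $C\sqrt{\eta_j}$ of some ray $\mathbb R_+t_{r(j)}$. Both $\hat s_j$ and $t_{r(j)}$ have unit seminorm, so

$$\|\hat s_j-t_{r(j)}\|_L+\|u_j-e_{r(j)}\|\le C\sqrt{\eta_j}.$$

Moreover, $\|\hat c_j-[Zu_j]_+\|^2\le2\eta_j$ and $[Ze_r]_+=a_r$. Hence $\|\hat c_j-a_{r(j)}\|\le C\sqrt{\eta_j}$. If $\eta_j>1$, these bounds hold for any assignment. The first claim now follows from (8).

Let $w'_r=\sum_{r(j)=r}\omega_j$. The matrix $\sum_j\omega_j\hat c_ju_j^\top$ is within $C\varepsilon^2$ of $A\,\mathrm{diag}(w)$. By Cauchy–Schwarz and (8), it is within $C\sum_j\omega_j\sqrt{\eta_j}\le C\varepsilon$ of $A\,\mathrm{diag}(w')$. Comparing columns proves the second claim. ∎

## Appendix E: Proof of Theorem 5

Constants are independent of $N$. We use continuous versions of the fields $g_r$.

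### A. Energy Comparison

The hypotheses give $I-W\preceq L\preceq C(I-W)$, and

$$s^\top(I-W)s=\tfrac12\sum_{x,y}W_{xy}(s_x-s_y)^2.$$

Let $\nabla$ take differences between adjacent sensors. For $z\in\mathbb R^\Omega$,

$$\kappa\|\nabla z\|^2\le\|Hz\|_L^2\le C\|\nabla z\|^2.$$

The lower bound follows by summing along straight paths between sensors. The upper bound follows by extending $z$ with the value at the nearest sensor. Therefore $\langle Hz,Hz'\rangle_L=(\nabla z)^\top B\,\nabla z'$ for a deterministic symmetric $B$ with $\|B\|\le C$.

### B. Near-Orthogonality

We have $\mathbb Es_r^\natural(x)s_r^\natural(y)=f_r(x)f_r(y)k(x-y)$, where

$$k(z)=\exp\big(\sigma_s^2+\sigma_s^2e^{-\|z\|/d_c}\big).$$

On bounded sets, $k$ is Lipschitz and its second derivatives are $O(1/\|z\|)$.

Let $\Sigma_r$ be the second moment matrix of $\nabla s_r^\natural$. Its entry for two edges at lattice distance $j$ is a mixed difference of the above kernel, and is thus $O(N^{-1}(1+j)^{-1})$. Summing over pairs of edges gives $\|\Sigma_r\|_F^2\le C\log N$. For $r\ne q$, independence yields

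$$\mathbb E\langle\bar s_r,\bar s_q\rangle_L^2=\mathrm{tr}(B\Sigma_qB\Sigma_r)\le C\|\Sigma_r\|_F\|\Sigma_q\|_F\le C\log N.$$

The same entrywise bound holds for the covariance of the Gaussian vector $\nabla g_r$. Hence $\|\nabla g_r\|^2$ has variance $O(\log N)$, while its mean is of order $N$. Also $\|\nabla\log f_r\|\le C$, so

$$w_r\ge\kappa\Big(\min_{[0,1]^2}s_r^\natural\Big)\big(\|\nabla g_r\|-C\big).$$

The minimum is almost surely positive. Thus $1/w_r=O_P(N^{-1/2})$, and $G_{rq}=O_P(\sqrt{\log N}/N)$.

### C. Positivity

Let $\Pi$ be the coordinate projection onto $\Omega$, and put

$$F=\Pi W+(I-\Pi)(I-W)=\big(\Pi+(I-\Pi)L\big)W.$$

Every cell is within a bounded number of steps of a sensor. Hence $\|s\|^2\le C\|s\|_L^2$ whenever $s(\Omega)=0$. The block triangular matrix $\Pi+(I-\Pi)L$ therefore has a bounded inverse, and $\|F\|+\|F^{-1}\|\le C$.

We use the polynomial approximation idea of [16]. For a small constant $\tau>0$,

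$$F^{-1}=\tau\sum_{j\ge0}(I-\tau F^\top F)^jF^\top.$$

Term $j$ has spectral norm at most $Ce^{-\kappa j}$ and $O((j+1)^2)$ nonzero entries per row. So the absolute row sums of $F^{-1}$ are bounded.

The vector $v=W^{-1}\bar s_r$ satisfies $Fv=\Pi s_r^\natural$. Consequently,

$$F(v-s_r^\natural)=(2\Pi-I)(I-W)s_r^\natural.$$

The right side tends to zero uniformly, because $W$ averages over shrinking windows and $s_r^\natural$ is uniformly continuous. Thus $v-s_r^\natural$ and $\bar s_r-s_r^\natural=Wv-s_r^\natural$ tend to zero uniformly, almost surely. In particular, $\bar s_r>0$ for all large $N$. Together with Part B, this verifies Assumption 2. ∎
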